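\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\n}{\boldsymbol{n}}

\begin{document}

\title{\bf Sample Reuse without Nesting:\\ Sharp Absolute Bounds of Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse supplies every set of a nested chain with $N$ i.i.d.\ uniform
experiments at an expected cost of at most $(1+\ln(V_{\max}/V_{\min}))N$,
however long the chain is. Here $V_{\min}$ and $V_{\max}$ bound the volumes
of the sets. This theorem is due to Chen, Aravena and Zhou.

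We remove the nesting hypothesis. For any finite family of sets of positive
finite volume, every scheme costs at least $N\Lambda$, where $\Lambda$ is an
explicit integral, and one simple algorithm costs at most
$\Lambda(\sqrt N+C\sqrt{d\ln 2\Lambda})^2$. The constant $C$ is universal,
and $d$ is a local Vapnik--Chervonenkis (VC) dimension that vanishes for
chains and for products of chains. In the worst case over families with given
bounds on $d$ and $\Lambda$ (the latter at least $2$), the excess over
$N\Lambda$ is optimal up to a constant factor for every $N$. We also show that
a class of sets admits an absolute bound, valid for all volume measures with a
given ratio $R>1$ of total to smallest volume, if and only if its VC dimension
is finite. The bound is $O(\ln R)$ if and only if the class has finite breadth.
\end{abstract}

\section{Introduction}

Probabilistic robustness analysis asks what fraction of an uncertainty set
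satisfies a requirement $\mathbf P$. The fraction is estimated by drawing $N$
independent uniform points and testing $\mathbf P$ at each. A test, or
\emph{experiment}, may involve a full simulation of the system, so the number
of experiments is the natural measure of complexity. Treating $m$ uncertainty
sets separately takes $Nm$ of them.

Sample reuse lets one experiment serve several sets. It was developed for
concentric bounding sets in \cite{CZA1,CZA2}. Chen, Aravena and Zhou
\cite{CAZ} extended it to any chain $\B_1\subset\cdots\subset\B_m$ with volumes
between $V_{\min}$ and $V_{\max}$, and bounded the total number $\n$ of
experiments by
\begin{equation}\label{eq:old}
\E[\n]\le\Big(1+\ln\frac{V_{\max}}{V_{\min}}\Big)N .
\end{equation}
The bound is \emph{absolute}, meaning that it does not involve $m$. Chen
\cite{Chen} later showed, again for chains, that $\n-N$ is stochastically
dominated by a Poisson variable.

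Many natural families are not chains. Nesting fails as soon as two uncertainty
blocks have separate radii, or the nominal model is allowed to move. One can
split such a family into chains and apply \eqref{eq:old} to each, but the
number of chains grows as the parameter grid is refined, and the absolute bound
is lost. In this paper we determine what can replace nesting, and at what cost.

First, we prove an absolute bound for arbitrary finite families
(Theorem~\ref{thm:main}). It contains \eqref{eq:old}, with the same constant,
and its leading term in $N$ is optimal for each individual family.

Second, we show that its remaining terms, including the logarithm, are
unavoidable in the worst case, whatever scheme is used
(Theorem~\ref{thm:sharp}).

Third, we identify the classes of sets for which an absolute bound holds
under every volume measure, and those for which it is logarithmic
(Theorems~\ref{thm:breadth} and~\ref{thm:class}).

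Several ingredients come from other fields. Our algorithm is a continuous form
of coordinated sampling with shared random numbers \cite{BEJ}, more precisely
of the multi-objective bottom-$k$ samples studied by Cohen \cite{Cohen}. That
paper is the closest to ours on non-nested families. It shows that the discrete
analogue of $\Lambda$ is the overhead when sample sizes are allowed to be
random, and observes, using all half-size subsets of a finite set, that samples
of fixed size can cost far more. Theorems~\ref{thm:main} and~\ref{thm:sharp}
determine the worst-case order of the corresponding gap for i.i.d.\ samples.
The quantity $\Lambda$ is also the total sensitivity of Langberg and Schulman
\cite{LS}.

Minimizing the expected number of distinct samples is a classical problem in
the integration of two or three surveys \cite{MP}. For $m$ distributions and
$N=1$, Phan, Flamich, Khisti and Asoodeh \cite{PFKA} recently bounded it from
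above by a sum of $m-1$ pairwise terms, using a shared Poisson process. Our
upper bound rests on the sampling theorem of Li, Long and Srinivasan
\cite{LLS}. Relative approximations of this kind were applied in \cite{CCH} to
multiple covering, where the chosen points need not have any prescribed law.
Our hard families are random hypergraphs, as in the lower bound for
$\varepsilon$-nets of Koml\'os, Pach and Woeginger \cite{KPW}, which already
gives the order $dL\ln L$ in Theorem~\ref{thm:sharp} when $N=1$ and $L$ is
large. Finally, for $N=1$ the algorithm is an instance of the active learner of
\cite{CAL}. Our breadth is the star number of Hanneke and Yang \cite{HY},
centered at the empty set, and the leave-one-out argument we use with it
follows \cite{Han}.

\section{Absolute Bounds of Complexity}\label{sec:results}

Let $\vol$ be a measure, and let $\F=\{\B_1,\dots,\B_m\}$ be a family of
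measurable sets with volumes $0<v_i<\infty$ and union $U$. We write $dx$ for
integration against $\vol$.

A \emph{scheme} is a random finite list of points $q^1,\dots,q^{\n}$, at which
the experiments are performed, together with a random choice, for each $i$, of
$N$ distinct positions in the list. The points at these positions must be
i.i.d.\ and uniform on $\B_i$. Nothing is assumed about how the list is
produced or about the dependence between different sets.

All our upper bounds concern the following scheme.

\medskip\noindent
\textbf{Union sampling.} Call a set \emph{unfinished} while it has fewer than
$N$ samples. As long as some set is unfinished, draw a point uniformly from the
union of the unfinished sets, perform the experiment, and give the result to
every unfinished set that contains the point.
\medskip

It stops after at most $Nm$ steps, and Lemma~\ref{lem:poisson} shows that it is
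a scheme. On a chain it is the algorithm of \cite{CAZ}.

Two parameters govern its cost. For $x\in U$ put
\[
v(x)=\min\{v_i: x\in\B_i\},\qquad \Lambda=\int_U\frac{dx}{v(x)} .
\]
Then $1\le\Lambda\le\vol(U)/\min_i v_i$. Recall that a family \emph{shatters} a
finite set if it cuts out all of its subsets, and that its \emph{VC dimension}
is the largest size of a shattered set. Let $\F_x$ consist of those members
containing $x$ that are minimal under inclusion with this property. The
\emph{local dimension} $d$ of $\F$ is the largest VC dimension of $\F_x$ over
$x\in U$. It is at most the VC dimension of $\F$, and it is zero exactly when
each point of $U$ lies in a smallest member.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every
finite family of sets of positive finite volume and every $N\ge1$. Every scheme
has $\E[\n]\ge N\Lambda$, and union sampling satisfies
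\begin{equation}\label{eq:main}
\boxed{\;N\Lambda\ \le\ \E[\n]\ \le\
\Lambda\Big(\sqrt N+C\sqrt{d\ln 2\Lambda}\Big)^2.\;}
\end{equation}
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ union sampling
uses
\begin{equation}\label{eq:tail}
\n\le\Lambda\Big(\sqrt N+C\sqrt{(d+1)\ln2\Lambda+\ln(1/\delta)}\Big)^2
\end{equation}
experiments.
\end{theorem}

\begin{remark}
A chain has $d=0$ and
\begin{equation}\label{eq:chain}
\Lambda=1+\sum_{i=1}^{m-1}\Big(1-\frac{v_i}{v_{i+1}}\Big)\le1+\ln\frac{v_m}{v_1},
\end{equation}
so \eqref{eq:old} is a special case of \eqref{eq:main}. The lower bound
$N\Lambda$ is elementary and serves as a benchmark. The theorem says that this
benchmark is reached within a factor $1+o(1)$ whenever
$d\ln2\Lambda=o(N)$, regardless of $m$.
\end{remark}

If $\Lambda\le L$ and $L\ge2$, then \eqref{eq:main} bounds the excess
$\E[\n]-N\Lambda$ by a constant times $L(\sqrt{Nd\ln L}+d\ln L)$. No scheme has
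a better guarantee.

\begin{theorem}\label{thm:sharp}
Let $N,d\ge1$ be integers and let $L\ge2$. There is a finite family of subsets
of the real line, all of the same Lebesgue measure, with $\Lambda\le L$, local
dimension at most $d$ and VC dimension at most $d+1$, for which every scheme
has
\[
\E[\n]-N\Lambda\ \ge\ \frac{L}{6000}\Big(\sqrt{Nd\ln L}+d\ln L\Big).
\]
\end{theorem}

We turn to the logarithm in \eqref{eq:old}. The \emph{breadth} $s$ of a family
is the supremum of those $r$ for which there are members $B^1,\dots,B^r$ and
points $x_1,\dots,x_r$ with
\[
x_j\in B^i\iff j=i .
\]
In a finite family, every union of members is a union of at most $s$ of them:
discard redundant members until each remaining one has a point of its own.
Chains are exactly the families of breadth one. The VC dimension, and hence
$d$, is at most $s$.

\begin{theorem}\label{thm:breadth}
Let $\F$ be a finite family of breadth $s$ with
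$0<V_{\min}\le v_i\le V_{\max}<\infty$ for all $i$. Union sampling satisfies
\begin{align}
\E[\n]&\le s\Big(1+\ln\frac{V_{\max}}{V_{\min}}\Big)
\Big(\sqrt N+C\sqrt{d\ln2s}\Big)^2,\label{eq:b1}\\
\E[\n]&\le\Big((1+\sqrt s)^2+s\ln\frac{\vol(U)}{V_{\min}}\Big)N,\label{eq:b2}
\end{align}
and $\vol(U)\le sV_{\max}$. Conversely, for all $s,V_{\min},V_{\max}$ and
$\varepsilon>0$, there is such a family for which every scheme has
$\E[\n]\ge(1-\varepsilon)\,s\,(1+\ln(V_{\max}/V_{\min}))N$ for all $N$.
\end{theorem}

Thus, for fixed $s$, the worst-case complexity is asymptotic to $s$ times the
right side of \eqref{eq:old} when either $N$ or $V_{\max}/V_{\min}$ tends to
infinity.

Nesting is a property of the sets alone, and it yields \eqref{eq:old} for every
volume measure. The last theorem describes all classes of sets that behave in
this way. Let $\mathscr C$ be a nonempty, possibly infinite, class of nonempty
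measurable sets in a space where points are measurable. For $R\ge1$ define
\[
W(N,R)=\sup\ \inf_{\text{schemes}}\E[\n].
\]
The supremum is over all measures $\vol$, discrete ones included, and all finite
$\F\subset\mathscr C$ with positive finite volumes and
$\vol(U)\le R\min_iv_i$. The \emph{height} $H$ of $\mathscr C$ is defined like
the breadth, but with the pattern $x_j\in B^i\iff j\ge i$.

\begin{theorem}\label{thm:class}
Let $\mathscr C$ have breadth $s$, height $H$ and VC dimension $D$. Exactly one
of the following cases occurs, and its bounds hold for all $N\ge1$ and $R>1$.
\begin{enumerate}
\item[(i)] $s<\infty$ and $H<\infty$. Then $N\le W(N,R)\le\binom{s+H}{s}N$.
\item[(ii)] $s<\infty$ and $H=\infty$. Then
$(1+\ln R)N\le W(N,R)\le s(4+\ln R)N$.
\item[(iii)] $s=\infty$ and $D<\infty$. Then
$\lfloor R\rfloor N\le W(N,R)\le R\big(\sqrt N+C\sqrt{D\ln2R}\big)^2$.
\item[(iv)] $D=\infty$. Then $W(N,R)=\infty$.
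\end{enumerate}
\end{theorem}

\subsection{Observations about the results}

Each set receives exactly $N$ exactly i.i.d.\ samples. Binomial confidence
intervals and the usual sample size formulas therefore apply to it unchanged.

The algorithm needs no knowledge of $\Lambda$, $d$ or $s$. It can be run by
rejection from any set of finite volume containing $U$. As in \cite{CAZ}, we
count only experiments, so rejected points and membership tests are not
charged.

The optimality of the leading term $N\Lambda$ holds for each family. The
optimality of the excess holds in the worst case, and we do not claim that
union sampling minimizes the excess for each family. Likewise,
Theorem~\ref{thm:class} concerns the worst measure. Under a particular measure
$\Lambda$ may be far smaller than $R$, as Corollary~\ref{cor:blocks} shows.

We have not evaluated $C$, which depends on the constant in \cite{LLS}. The
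bound \eqref{eq:b2} and the case $d=0$ of \eqref{eq:main} are fully explicit.

\section{Proof of Main Theorem}\label{sec:main}

We begin with the lower bound.

\begin{lemma}\label{lem:lower}
Every scheme has $\E[\n]\ge N\Lambda$.
\end{lemma}

\begin{proof}
Number the sets so that $v_1\le\dots\le v_m$, and let
$A_i=\B_i\setminus\bigcup_{j<i}\B_j$. These sets partition $U$, and $v(x)=v_i$
on $A_i$. The number of experiments in $A_i$ is at least the number of samples
of $\B_i$ that fall there, whose mean is $N\vol(A_i)/v_i$. Sum over $i$.
\end{proof}

For the upper bound we run the algorithm in continuous time. Let
$X_1,X_2,\dots$ be i.i.d.\ uniform points of $U$, arriving at the times of an
independent Poisson process of rate $\vol(U)$. The arrivals in a set
$B\subset U$ of positive volume then come at rate $\vol(B)$ and are i.i.d.\
uniform on $B$. Let $T_B$ be the time of the $N$th arrival in $B$, and put
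\[
T(x)=\max\{T_B:x\in B\in\F\}=\max\{T_B:B\in\F_x\}.
\]
The two maxima agree because $B\subset B'$ implies $T_B\ge T_{B'}$.

\begin{lemma}\label{lem:poisson}
Union sampling is a scheme. It can be realized together with i.i.d.\
exponential variables $\xi_1,\xi_2,\dots$ of mean one so that
\begin{equation}\label{eq:identity}
\sum_{j=1}^{\n}\xi_j=\int_UT(x)\,dx,\qquad \E[\n]=\int_U\E[T(x)]\,dx .
\end{equation}
Its expected cost for sample size $N$ is at most $N$ times its expected cost
for sample size one.
\end{lemma}

\begin{proof}
Let $U_t=\bigcup\{B\in\F:T_B\ge t\}=\{x:T(x)\ge t\}$, and accept an arrival at
time $t$ if it lies in $U_t$. All arrivals in $B$ up to time $T_B$ are
accepted, so $U_t$ is the union of the sets that are unfinished just before
$t$. Between two acceptances it is a fixed set $U'$. By the strong Markov
property, given the past, the next accepted point is uniform on $U'$ and the
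waiting time is exponential with rate $\vol(U')$. Hence the accepted points
form a run of union sampling. Each $B$ receives its first $N$ arrivals, which
are i.i.d.\ uniform on $B$.

Let $\xi_j$ be the $j$th waiting time multiplied by the corresponding
$\vol(U')$. For $j>\n$ use fresh exponential variables. The $\xi_j$ are i.i.d.,
and
\[
\sum_{j\le\n}\xi_j=\int_0^\infty\vol(U_t)\,dt=\int_UT(x)\,dx .
\]
The event $\{\n\ge j\}$ is independent of $\xi_j$, so the left side has mean
$\E[\n]$.

Finally, fix $x$. Wait until every member containing $x$ has been hit, and
repeat this $N$ times in succession. This bounds $T(x)$ by a sum of $N$
variables, each distributed as $T(x)$ for sample size one. The last assertion
now follows from \eqref{eq:identity}.
\end{proof}

We use two known estimates. If $\Gamma_M$ is a sum of $M$ independent
exponential variables of mean one, then for $y>0$
\begin{equation}\label{eq:gamma}
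\Pr\{\Gamma_M>(\sqrt M+\sqrt y)^2\}\le e^{-y},\qquad
\Pr\{\Gamma_M\le M-\sqrt{2My}\}\le e^{-y}.
\end{equation}
This is \cite[Lemma 1]{LM} applied to the chi-square variable $2\Gamma_M$. The
second estimate is the theorem of Li, Long and Srinivasan \cite{LLS}, in the
form given in \cite[Theorem 2.11]{HS}.

\begin{lemma}[\cite{LLS,HS}]\label{lem:lls}
There is a universal $K\ge1$ with the following property. Let $P$ be a
probability measure, let $\G$ be a finite family of measurable sets of VC
dimension at most $d'$, where $d'\ge1$, and let $0<\nu,\eta\le\frac12$ and
$y>0$. Draw
\[
M\ge\frac{K}{\eta^2\nu}\Big(d'\ln\frac1\nu+y\Big)
\]
independent points from $P$. With probability at least $1-e^{-y}$, every
$B\in\G$ with $P(B)\ge\nu$ contains at least $(1-\eta)MP(B)$ of them.
\end{lemma}

We apply this lemma to one range of volumes at a time. Let
$\kappa=\min\{\Lambda,s\}\ge1$, where $s$ is the breadth of $\F$. For every
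$w>0$,
\begin{equation}\label{eq:kappa}
\vol\Big(\bigcup_{i:\,v_i\le w}\B_i\Big)=\vol\{x\in U:v(x)\le w\}\le\kappa w .
\end{equation}
The bound $\Lambda w$ is Markov's inequality for $1/v$. The bound $sw$ holds
because $s$ of the sets already cover the union. Put
\[
d'=\max\{d,1\},\qquad \ell=d'\ln4\kappa,\qquad C_1=4\sqrt K+2,\qquad
\phi(y)=\big(\sqrt N+C_1\sqrt y\big)^2 .
\]
Note that $\ell\ge\ln4>1$, and that $\phi$ is increasing and concave on
$[0,\infty)$.

\begin{lemma}\label{lem:scale}
Let $\G\subset\F$ be nonempty, with VC dimension at most $d'$ and all volumes
in $[w,2w)$. For $y\ge\ell$,
\[
\Pr\Big\{w\max_{B\in\G}T_B>\phi(y)\Big\}\le2e^{-y}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the union of $\G$, and let $p=w/\vol(G)$. By \eqref{eq:kappa},
$1/(2\kappa)\le p\le1$. Under the uniform law on $G$, each member of $\G$ has
probability at least $p$. Set
\[
a=\sqrt N+4\sqrt{Ky},\qquad \eta=\frac{2\sqrt{Ky}}a\le\frac12,\qquad
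\nu=\frac p2,\qquad M=\Big\lceil\frac{a^2}p\Big\rceil .
\]
Then $d'\ln(1/\nu)\le\ell\le y$ and $M\ge2Ky/(\eta^2\nu)$, so
Lemma~\ref{lem:lls} applies to the first $M$ arrivals in $G$. Except with
probability $e^{-y}$, each member of $\G$ contains at least
\[
(1-\eta)a^2=a\big(a-2\sqrt{Ky}\big)\ge N
\]
of them. The $M$th arrival in $G$ occurs at time $\Gamma_M/\vol(G)$. By
\eqref{eq:gamma}, outside a further event of probability at most $e^{-y}$,
\[
w\max_{B\in\G}T_B\le p\,\Gamma_M\le\big(\sqrt{pM}+\sqrt y\big)^2
\le(a+1+\sqrt y)^2\le\phi(y).
\]
Here we used $pM\le a^2+1$ and $y\ge1$.
\end{proof}

The next lemma shows that the number of volume ranges does not matter.

\begin{lemma}\label{lem:point}
For $x\in U$ and $y\ge\ell$, we have $\Pr\{v(x)T(x)>\phi(y)\}\le4e^{-y}$.
\end{lemma}

\begin{proof}
For $j\ge0$ let $\G_j$ consist of the members of $\F_x$ with volume in
$[2^jv(x),2^{j+1}v(x))$. These families partition $\F_x$. Apply
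Lemma~\ref{lem:scale} to each nonempty $\G_j$, with $2^jy$ in place of $y$.
Except with probability $2e^{-2^jy}$,
\[
v(x)\max_{B\in\G_j}T_B\le2^{-j}\phi(2^jy)\le\phi(y).
\]
The exceptional probabilities sum to at most
$2\sum_{j\ge0}e^{-(j+1)y}\le4e^{-y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. If $d=0$, then $\F_x$ has a single
member, of volume $v(x)$. Hence $\E[T(x)]=N/v(x)$, and \eqref{eq:identity}
gives $\E[\n]=N\Lambda$.

In general, let $Y(x)$ be the least $y\ge0$ with $v(x)T(x)\le\phi(y)$. Let
$\bar Y$ be the average of $Y(x)$ under the probability measure
$dx/(\Lambda v(x))$ on $U$. By \eqref{eq:identity} and the concavity of $\phi$,
\begin{equation}\label{eq:jensen}
\sum_{j\le\n}\xi_j=\int_UT(x)\,dx\le\Lambda\,\phi(\bar Y).
\end{equation}
Lemma~\ref{lem:point} says that $\Pr\{Y(x)>y\}\le4e^{-y}$ for $y\ge\ell$.
Therefore $\E[\bar Y]\le\ell+4e^{-\ell}\le2\ell$. If $d\ge1$, then
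$2\ell\le4d\ln2\kappa$. Taking expectations in \eqref{eq:jensen} and using
concavity again, we obtain
\begin{equation}\label{eq:refined}
\E[\n]\le\Lambda\Big(\sqrt N+2C_1\sqrt{d\ln2\kappa}\Big)^2 .
\end{equation}
We have seen that this also holds for $d=0$. Since $\kappa\le\Lambda$, it
implies \eqref{eq:main} for any $C\ge2C_1$.

For \eqref{eq:tail}, the same tail estimate gives
$\E[e^{Y(x)/2}]\le e^{\ell/2}+4e^{-\ell/2}\le2e^{\ell/2}$. By convexity,
$\E[e^{\bar Y/2}]\le2e^{\ell/2}$. Put $u=\ln(4/\delta)$ and
$b=\Lambda\phi(\ell+2u)$. By Markov's inequality and \eqref{eq:jensen},
\[
\Pr\Big\{\sum_{j\le\n}\xi_j>b\Big\}\le2e^{-u}.
\]
Let $M$ be the least integer greater than $(\sqrt b+\sqrt{2u})^2$. Then
$M-\sqrt{2Mu}>b$, so \eqref{eq:gamma} gives
$\Pr\{\xi_1+\dots+\xi_M\le b\}\le e^{-u}$. Outside these two events, whose
total probability is less than $\delta$, we have $\n<M$ and thus
\[
\n\le(\sqrt b+\sqrt{2u})^2\le
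\Lambda\Big(\sqrt N+(C_1+1)\sqrt{\ell+2u}\Big)^2 .
\]
Finally, $\ell+2u\le6[(d+1)\ln2\Lambda+\ln(1/\delta)]$. Both assertions hold
with $C=3(C_1+1)$.
\end{proof}

\section{Proof of Sharpness}

The sets in Theorem~\ref{thm:sharp} will be unions of $k$ equal cells. An
i.i.d.\ sample of size $N$ from such a set often gives a cell noticeably fewer
than $N/k$ points. We choose the family so that, nevertheless, very few cells
can hold fewer than $N/k$ experiments. The difference has to be paid for with
extra experiments. The first lemma measures the shortfall in one cell.

\begin{lemma}\label{lem:binomial}
Let $k\ge2$, $\lambda=N/k$ and $\beta=1+\sqrt\lambda$. Let $Y$ be binomial with
parameters $N$ and $1/k$, and let $Q=(\lceil\lambda\rceil-Y)^+$. Then
$\E[Q]\ge\beta/13$ and $\E[Q^2]\le\beta^2$.
\end{lemma}

\begin{proof}
The variance of $Y$ is $\sigma^2=\lambda(1-1/k)\in[\lambda/2,\lambda]$. The
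second bound follows from $Q\le1+|Y-\lambda|$. If $\lambda\le1$, then
$\E[Q]=(1-1/k)^N\ge(1-1/k)^k\ge1/4\ge\beta/13$.

If $\lambda>1$, then $\sigma^2\ge1/2$, and so
$\E[(Y-\lambda)^4]\le3\sigma^4+\sigma^2\le5\sigma^4$. H\"older's inequality
gives $\E|Y-\lambda|\ge\sigma^3/\sqrt{5\sigma^4}=\sigma/\sqrt5$. Hence
\[
\E[Q]\ge\tfrac12\E|Y-\lambda|\ge\sqrt{\lambda/40}\ge\beta/13 .\qedhere
\]
\end{proof}

The second lemma allows $k$ to exceed the dimension by a logarithmic factor.
Put $\gamma=2^{-10}$.

\begin{lemma}\label{lem:design}
Let $k>d\ge1$ and $g\ge2$ be integers with $g^d\ge2^{26k}$, and let $h=gk$.
There is a family of $k$-subsets of $\{1,\dots,h\}$ such that two distinct
members share at most $d$ elements, and every set of at least $\gamma h$
elements contains a member.
\end{lemma}

\begin{proof}
The hypotheses give $g>2^{26}$, so $\gamma h\ge2k$. Draw $M=2^{11k+3}h$
independent uniform $k$-subsets. A fixed set of at least $\gamma h$ elements
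contains a given draw with probability at least $(\gamma/2)^k=2^{-11k}$. It
therefore contains at least $8h$ draws on average. By the Chernoff bound, it
contains at most $4h$ draws with probability at most $e^{-h}$. Thus, with
probability at least $1-(2/e)^h>1/2$, every such set contains more than $4h$
draws.

Call a pair of draws \emph{bad} if they share more than $d$ elements. A given
pair is bad with probability at most $\binom k{d+1}(k/h)^{d+1}\le2^kg^{-d-1}$.
Since $32k\le2^{3k}$ for $k\ge2$, the expected number of bad pairs is at most
\[
\tfrac12M^2\,2^kg^{-d-1}=32k\,2^{23k}g^{-d}h\le h .
\]
With probability at least $1/2$ there are at most $2h$ bad pairs. Choose an
outcome with both properties, and delete one draw from each bad pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put
\[
g=\lfloor L\rfloor,\qquad k_1=\Big\lfloor\frac{d\log_2g}{26}\Big\rfloor,\qquad
k=\max\{d+1,k_1\},\qquad h=gk .
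\]
We have $g\ge L/2$ and $g^2\ge L$, so
\begin{equation}\label{eq:k}
k\ge\frac{k_1+1}2\ge\frac{d\log_2g}{52}\ge\frac{d\ln L}{104}.
\end{equation}
Take $h$ disjoint unit intervals, called cells. If $k=d+1$, let $\F$ consist of
all unions of $k$ cells. Otherwise $k=k_1$, and we take the unions of $k$ cells
given by Lemma~\ref{lem:design}. Let $I$ be the set of cells that lie in some
member. Then $\Lambda=|I|/k\le L$.

In both cases two distinct members share at most $d$ cells. Suppose that $\F_x$
shatters $d+1$ points. They lie in distinct cells, none of which is the cell of
$x$. A member of $\F_x$ containing all these points and a member containing
exactly $d$ of them then share $d+1$ cells, which is impossible. So the local
dimension is at most $d$. The same argument shows that $\F$ does not shatter
$d+2$ points.

Consider any scheme with $\E[\n]<\infty$, and let $\lambda,\beta$ be as in
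Lemma~\ref{lem:binomial}. For $a\in I$ let $Z_a$ be the number of experiments
in cell $a$. Fix a member containing this cell, and let $Y_a$ be the number of
its $N$ samples that fall in the cell. Then $Z_a\ge Y_a$, and $Y_a$ is binomial
with parameters $N$ and $1/k$. Put $Q_a=(\lceil\lambda\rceil-Y_a)^+$ and
\[
\Delta=\sum_{a\in I}\E[Z_a-Y_a]=\sum_{a\in I}\E[Z_a]-N\Lambda
\ \le\ \E[\n]-N\Lambda .
\]
Almost surely, the sum of $Z_a$ over the cells of any member is at least $N$.
We claim that
\begin{equation}\label{eq:claim}
\Delta\ge h\beta/26 .
\end{equation}

Suppose first that $k=d+1$, so that $|I|=h$ and $\Lambda=g$. Let $z$ be the
$k$th smallest of the $Z_a$. The $k$ smallest values sum to at least $N$. Hence
$z\ge\lceil\lambda\rceil$ and $\sum_aZ_a\ge N+(h-k)z$, and therefore
\[
\sum_a(\lceil\lambda\rceil-Z_a)^+\le kz-N\le(g-1)(kz-N)\le\sum_aZ_a-Ng .
\]
The right side has mean $\Delta$. Since
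$Q_a\le(\lceil\lambda\rceil-Z_a)^++(Z_a-Y_a)$, Lemma~\ref{lem:binomial} gives
$h\beta/13\le2\Delta$, which is \eqref{eq:claim}.

Suppose next that $k>d+1$. The cells outside $I$ contain no member, so
$|I|\ge(1-\gamma)h$. Almost surely the random set $J=\{a\in I:Z_a<\lambda\}$
contains no member either, so $|J|\le\gamma h$. For $a\in I\setminus J$ we have
$Z_a\ge\max\{\lceil\lambda\rceil,Y_a\}$, that is, $Z_a-Y_a\ge Q_a$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:binomial},
\[
\Delta\ge\sum_{a\in I}\E[Q_a]-\E\Big[\sum_{a\in J}Q_a\Big]
\ge\frac{(1-\gamma)h\beta}{13}-\sqrt{\gamma h\cdot h\beta^2}
\ge\frac{h\beta}{26}.
\]
This proves \eqref{eq:claim} in both cases.

Finally, $h\beta=g(k+\sqrt{Nk})$. The theorem follows from $g\ge L/2$,
\eqref{eq:k} and $26\cdot2\cdot104<6000$.
\end{proof}

\section{Proof of the Logarithmic Bounds and the Classification}

We first treat a single sample per set.

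\begin{lemma}\label{lem:one}
Let $N=1$, let $\F$ have breadth $s$, and suppose that $\vol(U)\le Rv_i$ for
all $i$. Then union sampling has $\E[\n]\le(1+\sqrt s)^2+s\ln R$.
\end{lemma}

\begin{proof}
Use the arrivals $X_1,X_2,\dots$ of Section~\ref{sec:main}. Let $\tau$ be the
first $k$ such that $X_1,\dots,X_k$ meet every member. Let $f_k=\Pr\{\tau>k\}$,
and let $a_k$ be the probability that $X_k$ is accepted, so that
$\E[\n]=\sum_ka_k$.

Fix $k$, and call $j\le k$ \emph{isolated} if some member contains $X_j$ but no
$X_i$ with $i\le k$ and $i\ne j$. By the definition of breadth, at most $s$
indices are isolated. The point $X_k$ is accepted exactly when $k$ is isolated.
Exchangeability gives $a_k\le\min\{1,s/k\}$.

The event $\{\tau>k\}$ is invariant under permutations of $X_1,\dots,X_k$, so
acceptance together with $\tau>k$ has probability at most $sf_k/k$. Acceptance
together with $\tau\le k$ forces $\tau=k$. Also, when $\tau>k-1$ some member is
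unfinished, and $X_k$ falls in it with probability at least $1/R$. Thus
\[
\frac{f_{k-1}}R\le a_k\le\frac skf_k+f_{k-1}-f_k .
\]
Let $\theta=1+1/\sqrt s$. For $k>\theta sR$ we have
$sf_k/k\le f_{k-1}/(\theta R)\le a_k/\theta$, and hence
$a_k\le(1+\sqrt s)(f_{k-1}-f_k)$. These terms sum to at most $1+\sqrt s$. The
remaining terms sum to at most
\[
\sum_{k\le\theta sR}\min\{1,s/k\}\le s+s\ln(\theta R)\le s+\sqrt s+s\ln R .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breadth}]
The set $\{x\in U:v(x)\le w\}$ is a union of at most $s$ members, each of
volume at most $\min\{w,V_{\max}\}$. In particular $\vol(U)\le sV_{\max}$, and
\[
\Lambda=\int_0^{1/V_{\min}}\vol\{x:v(x)\le1/t\}\,dt
\le s\int_0^{1/V_{\min}}\min\{1/t,V_{\max}\}\,dt
=s\Big(1+\ln\frac{V_{\max}}{V_{\min}}\Big).
\]
Now \eqref{eq:b1} follows from \eqref{eq:refined} and $\kappa\le s$. The bound
\eqref{eq:b2} follows from Lemma~\ref{lem:one} and the last assertion of
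Lemma~\ref{lem:poisson}.

For the converse, take $s$ chains of intervals in disjoint regions, with
volumes in geometric progression from $V_{\min}$ to $V_{\max}$. The family has
breadth $s$. By the formula in \eqref{eq:chain}, $\Lambda$ tends to
$s(1+\ln(V_{\max}/V_{\min}))$ as the progression is refined. Apply
Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The cases are exclusive and exhaustive because $D\le s$.

(i) The lower bound is clear. Run union sampling with $N=1$. Let $x_i$ be the
$i$th point drawn, and let $B^i$ be a set that contains it and was unfinished
when it was drawn. Then $x_j\notin B^i$ for $j<i$. Color each pair $i<j$
according to whether $x_j\in B^i$. If $\n\ge\binom{s+H}s$, the
Erd\H{o}s--Szekeres bound for Ramsey numbers yields $s+1$ indices among which
this never holds, or $H+1$ indices among which it always holds. The first
contradicts the definition of $s$, and the second that of $H$. So
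$\n<\binom{s+H}s$, and Lemma~\ref{lem:poisson} gives the bound for all $N$.

(ii) The upper bound follows from \eqref{eq:b2} and $(1+\sqrt s)^2\le4s$. For
the lower bound, take a pattern $x_j\in B^i\iff j\ge i$ of size $r\ge2$. Put
masses on the $x_j$ so that $\vol(B^i)=R^{(r-i)/(r-1)}$. Then $\vol(U)=R$ and
\[
\Lambda=1+(r-1)\big(1-R^{-1/(r-1)}\big)\longrightarrow1+\ln R
\qquad(r\to\infty).
\]
Apply Lemma~\ref{lem:lower}.

(iii) The upper bound is \eqref{eq:main}, since $\Lambda\le R$ and $d\le D$.
For the lower bound, put unit masses on a pattern $x_j\in B^i\iff j=i$ of size
$\lfloor R\rfloor$. Then $\Lambda=\lfloor R\rfloor$.

(iv) Put unit masses on a shattered set of $r$ points, and let
$k=\lceil r/R\rceil$. For each $k$-subset choose a member that cuts it out.
This family satisfies $\vol(U)=r\le Rk$. Any scheme must perform an experiment
in every $k$-subset, so $\n\ge r-k+1$ almost surely. As $R>1$, this is
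unbounded in $r$.
\end{proof}

\section{Combination with Structured Uncertainty Models}

We give three applications outside the scope of \eqref{eq:old}. In the first,
the uncertainty consists of several blocks whose sizes vary separately.

\begin{corollary}\label{cor:blocks}
For $j=1,\dots,k$ take a finite chain in a Euclidean space, with positive finite
Lebesgue volumes. Let $\rho_j$ be the ratio of its largest to its smallest
volume, and let $\Lambda_j$ be its value of $\Lambda$. Let $\F$ consist of all
Cartesian products of one set from each chain. Then union sampling has
\[
\E[\n]=N\prod_{j=1}^k\Lambda_j\le N\prod_{j=1}^k(1+\ln\rho_j),
\]
and no scheme has a smaller expected cost.
\end{corollary}

\begin{proof}
A point lies in a smallest product, obtained by taking the smallest possible
set in each block. Hence $d=0$, and $v(x)$ is the product of the corresponding
functions of the blocks. Thus $\Lambda=\prod_j\Lambda_j$. Apply
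Theorem~\ref{thm:main} and \eqref{eq:chain}.
\end{proof}

In the second, the nominal model moves.

\begin{corollary}
Let $\F$ be any finite family of Euclidean balls in $\mathbb R^p$, with
Lebesgue measure, whose centers have norm at most $a$ and whose radii lie in
$[r_{\min},r_{\max}]$, where $r_{\min}>0$. Then Theorem~\ref{thm:main} applies
with
\[
d\le p+1,\qquad
\Lambda\le\Big(1+\frac a{r_{\min}}\Big)^p\Big(1+p\ln\frac{r_{\max}}{r_{\min}}\Big).
\]
\end{corollary}

\begin{proof}
Balls in $\mathbb R^p$ have VC dimension $p+1$ \cite{Dud}. If $\omega$ is the
volume of the unit ball, then $v(x)\ge\omega\max\{r_{\min},\|x\|-a\}^p$ on $U$.
Integration in polar coordinates gives
\[
\Lambda\le\frac{(r_{\min}+a)^p}{r_{\min}^p}
+\int_{r_{\min}}^{r_{\max}}\frac{p(r+a)^{p-1}}{r^p}\,dr ,
\]
and $(r+a)/r\le1+a/r_{\min}$ in the integral.
\end{proof}

For example, if the center moves by at most $r_{\min}/p$, the leading term is
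at most $e$ times the bound for concentric balls in \cite{CAZ}.

In the third, the distributions need not be uniform.

\begin{corollary}
Let $f_1,\dots,f_m$ be probability densities with respect to a $\sigma$-finite
measure $\mu$. Let $\Lambda=\int\max_if_i\,d\mu$, and let $d$ be the local
dimension of the sets $\{(x,y):0<y<f_i(x)\}$. The least expected number of
experiments needed to give each $f_i$ its $N$ i.i.d.\ samples lies between the
two bounds in \eqref{eq:main}.
\end{corollary}

\begin{proof}
Under the product of $\mu$ and Lebesgue measure, each of these sets has volume
one and their union has volume $\Lambda$. The first coordinate of a uniform
point of the $i$th set has density $f_i$, so union sampling gives the upper
bound. For the lower bound, repeat the proof of Lemma~\ref{lem:lower}, taking
$A_i$ to be the set of $x$ at which $i$ is the first index maximizing $f_i(x)$.
\end{proof}

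As in \cite{CAZ}, deterministic analysis may certify $\mathbf P$ on a region
$S$, which can then be removed from every set. Suppose that the sets
$\B_i\setminus S$ have positive volume. Passing to them increases neither the
breadth nor the VC dimension, since any pattern they exhibit is exhibited by
the original sets. Nor does it increase the local dimension, since each minimal
new set containing $x$ has the form $B\setminus S$ with $B\in\F_x$. Our bounds
therefore apply once the volumes and $\Lambda$ are recomputed. In particular,
union sampling remains exactly optimal for the products of
Corollary~\ref{cor:blocks} after such a region is removed, whatever its shape.

\section{Conclusions}

An absolute bound on the complexity of sample reuse does not require nested
sets. For a finite family, the optimal expected cost has leading term
$N\Lambda$, and union sampling attains it with an excess of the best possible
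worst-case order. Among bounds valid for all volume measures, finite VC
dimension is necessary and sufficient for independence of the number of sets,
and finite breadth is necessary and sufficient for at most logarithmic growth
in the volume ratio. Nested chains are the case of breadth one. We leave open
the best value of $C$ and the optimal excess for an individual family.

\end{document}
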